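\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\dE}{\mathop{\mathbb{E}}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\VC}{\mathrm{VC}}
\newcommand{\Maj}{\mathrm{Maj}}
\newcommand{\eps}{\varepsilon}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{On the Limits of Improperness in Meta-Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A meta-learner sees $n$ domains with $m$ examples each and returns a hypothesis class, which is later fitted to a new domain. For a finite family of classes of VC dimension $d$, Alon, Hanneke, Moran and Shalit showed that the error of proper meta-ERMs, as $n\to\infty$, either vanishes at a finite $m$ or decays no faster than $1/m$. They proposed to study learners that may return any class of VC dimension $O(d)$.

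We determine what this freedom is worth, as a function of the budget $K$ on the VC dimension of the output. For $d\le K\le 2^{d-O(\log d)}$, the optimal worst-case error is $m^{-\widetilde\Theta(K/d)}$, where the hidden factors are polylogarithmic in $K/d$. At $K=2^{d+O(\log d)}$ the error drops to zero, with $O(d)$ examples per domain. Thus a bounded number of examples per domain always suffices, but in general only at the price of an \emph{exponential} increase in the dimension of the learned class. The lower bound holds for all algorithms and any number of domains, and one finite family witnesses it for all $m$. We also characterize, for each finite family, the pairs $(m,K)$ at which the error vanishes, and show that Littlestone classes need no increase in dimension.
\end{abstract}

\section{Introduction}
In supervised learning the hypothesis class is chosen in advance, and its VC dimension determines how many examples are needed. Meta-learning tries to obtain the class itself from data. In the model of Baxter \cite{Bax}, the learner receives samples from many related domains and produces a class that should contain a good hypothesis for the next domain. For instance, pre-training produces the class of all models that fine-tuning can reach.

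Often there are many domains and very few examples from each, as when a domain is a single user of a service. A basic question is therefore whether more domains can make up for fewer examples per domain. Aliakbarpour et al.\ \cite{ABB} showed that this is sometimes possible: a shared linear representation can be learned to any accuracy from a fixed number of examples per domain. Alon, Hanneke, Moran and Shalit \cite{AHMS} found the exact condition for proper meta-ERMs over a finite family $\HH$ of classes. If the dual Helly number of $\HH$ is finite, a fixed $m$ suffices. If it is infinite, the error is at least $1/(m+1)$ for infinitely many $m$, however many domains are available.

\subsection{Restricted improper meta-learnability}
This obstruction concerns a particular kind of learner, which must return a member of $\HH$. One would like to know whether it is an obstruction to meta-learning itself. Simply dropping properness makes the question empty, because the learner can ignore the data and return the union of all the classes. The union can have far larger VC dimension than any one class, and then nothing has been saved on the new domain.

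For this reason, \cite{AHMS} proposed to allow any output whose VC dimension is $O(d)$, where $d$ bounds the VC dimensions of the classes in $\HH$. They left this model open. In the PAC model a similar relaxation is very effective. An infinite dual Helly number can prevent proper learners from attaining the optimal rate \cite{BHMZ}, while majority votes always attain it \cite{Han}. We study the model with an arbitrary budget $K$ on the VC dimension of the output.

\subsection{Learning surface}
Each budget has its own optimal learning surface, the smallest achievable error as a function of $n$ and $m$. We ask two questions about its limit as $n\to\infty$. Which budget allows the error to vanish with a bounded number of examples per domain? Below that budget, how fast does the error decay with $m$?

We show that the required budget is $2^{(1+o(1))d}$. Below it, the error is polynomial in $m$, and the exponent is proportional to $K/d$ up to logarithmic factors. In particular, a budget of $O(d)$, or of any polynomial in $d$, does not remove the need for more examples per domain.

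\section{Problem setup}
\subsection{Meta-learning and the PAC model}
We use the setting of \cite{Bax,AHMS}. The instance space $\cX$ is taken to be countable, which avoids questions of measurability. A domain is a distribution $D$ on $\cX\times\{0,1\}$. For a hypothesis $h$ and a nonempty class $\cH\subseteq\{0,1\}^\cX$, put
\[
L_D(h)=\Pr_{(x,y)\sim D}(h(x)\ne y),\qquad L_D(\cH)=\inf_{h\in\cH}L_D(h).
\]
A sample $S$ is a finite sequence of examples, and $L_S$ denotes empirical error. The class $\cH$ realizes $S$ if $L_S(\cH)=0$.

A meta-distribution $Q$ is a distribution over domains, and $L_Q(\cH)=\dE_{D\sim Q}L_D(\cH)$. A training set $S\sim Q^{(n,m)}$ is obtained by drawing $n$ independent domains from $Q$ and then $m$ independent examples from each. A meta-hypothesis family $\HH$ is a set of classes, and $\VC(\HH)$ is the largest of their VC dimensions. Our families are finite, although their classes may be infinite. We write $\mathrm{RE}(\HH)$ for the set of meta-distributions with $L_Q(\cH)=0$ for some $\cH\in\HH$.

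Throughout, $d$ and $K$ are positive integers, $\log$ is to base $2$, and $c,C$ denote positive absolute constants.

\subsection{Learning surface}
\begin{definition}[$K$-bounded learning surface]
A possibly randomized meta-algorithm is \underline{$K$-bounded} if it always outputs a class of VC dimension at most $K$, not necessarily from $\HH$. The \underline{$K$-bounded learning surface} of $\HH$ and its \underline{projection} are
\[
\eps^K(n,m)=\inf_{\mathcal A\ K\text{-bounded}}\ \sup_{Q\in\mathrm{RE}(\HH)}\ \dE_{S\sim Q^{(n,m)}}L_Q(\mathcal A(S)),
\qquad
\eps^K_{\exp}(m)=\lim_{n\to\infty}\eps^K(n,m).
\]
\end{definition}
The limit exists because an algorithm can discard domains.

\subsection{Main results}
We begin with what a larger budget can achieve.

\begin{theorem}[Upper bound]\label{thm:upper}
Let $\HH$ be a finite family with $\VC(\HH)\le d$. Let $K\ge d$, $\rho=K/d$ and $m\ge Cd$. Then
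\[
\eps^K_{\exp}(m)\le\left(\frac{Cd\log(m/d)}{m}\right)^{c\rho/\log(2\rho)}.
\]
If moreover $K\ge Cd^22^d$, then $\eps^K_{\exp}(m)=0$.
\end{theorem}
\begin{proof}[Proof idea]
Choose a consistent class and output the majority votes of $T$ of its members. With enough domains, the class realizes every $m$ examples of a large sample from a new domain. By the minimax theorem, some distribution over the class is then rarely wrong on each example of that sample. Voting reduces the error exponentially in $T$, and eliminates it once $T$ is a large multiple of the dual VC dimension.
\end{proof}
The full proof, in Appendix~\ref{app:upper}, combines known tools. Our main result is that no algorithm does essentially better.

\begin{theorem}[Lower bound for all $K$-bounded algorithms]\label{thm:lower}
Let $d\le K\le c\,2^d/d^2$, and put $\rho=K/d$ and $\alpha=C\rho\log^2(2\rho)$. There is a finite family $\HH$ with $\VC(\HH)\le d$ such that, for all $n,m\ge1$,
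\[
\eps^K(n,m)\ge(2^\alpha d\,m)^{-\alpha}.
\]
\end{theorem}
The proof is outlined in Section~\ref{sec:analysis} and completed in Appendices~\ref{app:blocks}--\ref{app:lower}.

Once $m$ exceeds $d^2$, $2^\alpha$ and an absolute constant, both bounds have the form $m^{-\widetilde\Theta(K/d)}$. For the budget $K=O(d)$ proposed in \cite{AHMS}, the exponent $\alpha$ is a constant. So for large $d$, the number of examples per domain must still grow polynomially in the inverse of the error. The two theorems also locate the budget at which this stops.

\begin{corollary}[The price of a bounded number of examples]
Let $K^*(d)$ be the least $K$ such that every finite family with $\VC(\HH)\le d$ has $\eps^K_{\exp}(m)=0$ for some $m$, which may depend on the family. For all large $d$,
\[
c\,2^d/d^2\le K^*(d)\le Cd^22^d .
\]
\end{corollary}

These statements concern the worst family. For an individual family, the following parameter plays the role of the dual Helly number.

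\begin{definition}[Ambiguity dimension]
Let $\emptyset\ne\GG\subseteq\HH$. A sample is \underline{$m$-ambiguous for $\GG$} if some class in $\GG$ realizes it, and every class in $\GG$ realizes each of its subsamples of size at most $m$. The \underline{ambiguity dimension} $\kappa_\HH(m)$ is the least $K$ such that, for every $\GG$, one class of VC dimension at most $K$ realizes all samples that are $m$-ambiguous for $\GG$.
\end{definition}

\begin{theorem}[Characterization]\label{thm:char}
For every finite family $\HH$, we have $\eps^K_{\exp}(m)=0$ if and only if $K\ge\kappa_\HH(m)$.
\end{theorem}
The proof is in Appendix~\ref{app:char}. If $m$ is at least the dual Helly number of $\HH$, then every class in $\GG$ realizes every $m$-ambiguous sample, and so $\kappa_\HH(m)\le\VC(\HH)$. No increase in dimension is needed in the following case either, even if the dual Helly number is infinite.

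\begin{theorem}[Littlestone classes]\label{thm:lit}
Let $\HH$ be a finite family of classes with VC dimension at most $d$ and Littlestone dimension at most $\lambda$, where $\lambda\ge1$. Then $\eps^d_{\exp}(m)=0$ for all $m\ge(d+2)^{C\lambda}$.
\end{theorem}
The proof is in Appendix~\ref{app:upper}. It follows that Theorem~\ref{thm:lower} cannot be proved with finite classes. The hard family must contain arbitrarily long sequences of thresholds, which explains why Ramsey theory enters the proof.

\section{Related work}
The model is due to Baxter \cite{Bax}. Aliakbarpour et al.\ \cite{ABB} proved that small certificates of non-realizability allow a bounded number of examples per domain. They also studied improper meta-learning through a reduction to multitask learning, in the regime where each domain supplies enough examples to learn it. The closest work is \cite{AHMS}, whose lower bounds on $m$ concern the worst proper meta-ERM. Theorems~\ref{thm:lower} and~\ref{thm:char} apply to every algorithm within the budget.

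The positive results rely on earlier ideas. The subsampling argument of Lemma~\ref{lem:reduction} appears in \cite{ABB,AHMS}. Combining the minimax theorem with the dual VC dimension to obtain a short majority vote is the method of Moran and Yehudayoff \cite{MY}. Theorem~\ref{thm:lit} uses the good sets of Malliaris and Shelah \cite{MS}. Closure of Littlestone classes under nearly unanimous votes is studied in \cite{MMM}.

In the language of \cite{AHHM}, the ambiguity dimension asks for a disambiguation of a partial concept class. Some partial classes of VC dimension one have no disambiguation of finite VC dimension \cite{AHHM}, and Ramsey-theoretic obstructions to disambiguation are studied in \cite{BKT}. A general obstruction is not enough for our purpose. For every $m$, our samples must be locally realizable by each member of one fixed finite family of total classes, and we need a polynomial lower bound on the average error. Exponential gaps are also known for embeddings into extremal classes \cite{CCHMY} and for proper sample compression \cite{HS}.

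The proof of Theorem~\ref{thm:lower} draws on three further sources. Ramsey's theorem was used to make a learner homogeneous in \cite{ALMM}. The principle that a member of a VC class cuts an indiscernible sequence in only a few places comes from model theory; see \cite{Sim}. We prove a version that tolerates errors and bounds the number of cuts almost linearly in the VC dimension. Finally, Lemma~\ref{lem:hide} is a form of the dual polynomial for OR \cite{Spa,BT}, read as a pair of locally indistinguishable distributions as in \cite{BIVW}.

\section{Analysis}\label{sec:analysis}
\subsection{The hard family}
Fix positive integers $s$ and $k$. Eventually $s\approx d$ and $k\approx K/d$, up to factors polylogarithmic in $K/d$. Let
\[
\cX=\{\bot\}\cup\Big([s]\times[k]\times\tbinom{\NN}{2k}\Big),\qquad\Theta=\{0,1\}^{[s]\times[k]}.
\]
We call $i$ the \emph{copy} of the instance $(i,z,A)$. For $\theta\in\Theta$ and $t\in\NN^s$, define $h_{\theta,t}(\bot)=0$ and
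\[
h_{\theta,t}(i,z,A)=
\begin{cases}
0&\text{if }|\{a\in A:a\le t_i\}|\equiv0\pmod4,\\
1&\text{if }|\{a\in A:a\le t_i\}|\equiv2\pmod4,\\
\theta_{i,z}&\text{if }|\{a\in A:a\le t_i\}|\text{ is odd}.
\end{cases}
\]
Put $\cH_\theta=\{h_{\theta,t}:t\in\NN^s\}$ and $\HH_{s,k}=\{\cH_\theta:\theta\in\Theta\}$.

On $v+1$ instances from one copy, the labels given by $h_{\theta,t}$ depend only on the position of $t_i$ among at most $2k(v+1)$ numbers. Hence
\begin{equation}\label{eq:vc}
2k(v+1)+1<2^{v+1}\quad\Longrightarrow\quad\VC(\HH_{s,k})\le sv.
\end{equation}

\subsection{Domains that no small class fits}
\begin{definition}[Block sequence]
A \underline{block sequence} indexed by a finite ordered set $V$ is a sequence $B=(B_v)_{v\in V}$ of nonempty finite subsets of $\NN$ with $\max B_v<\min B_{v'}$ whenever $v<v'$.
\end{definition}

Let $M\ge k$ and $W\ge1$, and order $V=[s]\times[2M]\times[W]$ lexicographically. Let $\cJ$ be the set of partitions $J$ of $[M]$ into $k$ nonempty intervals $J_1<\dots<J_k$. Note that $|\cJ|\le M^{k-1}$. For $J\in\cJ$ and $y\in\{0,1\}$, let $p_j=\min J_j$ if $j\equiv y\pmod 2$, and $p_j=\max J_j$ otherwise. Put
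\[
P^y(J)=\{p_1,\dots,p_k\},\qquad E^y(J)=\bigcup_{p\in P^y(J)}\{2p-1,2p\}.
\]

Given a block sequence $B$ indexed by $V$, the domain $D_B$ generates an example as follows.
\begin{enumerate}
\item Draw $i\in[s]$, $z\in[k]$, $y\in\{0,1\}$ and $J\in\cJ$ uniformly and independently.
\item Independently for each $e\in E^y(J)$, draw a uniform $w_e\in[W]$ and then a uniform $a_e\in B_{i,e,w_e}$.
\item Output the instance $(i,z,\{a_e:e\in E^y(J)\})$ with label $y$.
\end{enumerate}
Let $D_{B,\theta}$ be $D_B$ conditioned on $y=\theta_{i,z}$, an event of probability $1/2$.

Let $u\in[M]$ and $t_i=\max B_{i,2u-1,W}$. For an instance $x$ generated from $(i,z,y,J)$,
\begin{equation}\label{eq:probe}
h_{\theta,t}(x)=\begin{cases}y&\text{if }u\notin P^y(J),\\ \theta_{i,z}&\text{if }u\in P^y(J).\end{cases}
\end{equation}
Indeed, the number of points $a_e\le t_i$ is $2|\{j:p_j<u\}|$, plus one if $u\in P^y(J)$. If $u\in J_j\setminus\{p_j\}$, then the number of elements of $P^y(J)$ below $u$ is $j$ when $j\equiv y$, and $j-1$ otherwise. In both cases it has the parity of $y$.

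There are thus two natural ways to fit $D_{B,\theta}$ exactly. One is to store $\theta$, which takes $sk$ bits. The other is to read the label from more than $k$ thresholds in each copy, which takes more than $sk$ thresholds. The central lemma says that a class of VC dimension well below $sk$ has no third way.

\begin{lemma}[No small class fits the hard domains]\label{lem:main}
There is an absolute constant $C_0\ge1$ with the following property. Suppose that
\begin{equation}\label{eq:cond}
sk\ge16\,C_0K\log(128k^3).
\end{equation}
For every $M\ge k$ there are $W$ and a finitely supported distribution of block sequences $B$ such that every class $\cG$ with $\VC(\cG)\le K$ satisfies
\[
\dE_{B}\ \dE_{\theta}\ L_{D_{B,\theta}}(\cG)\ge\frac1{256|\cJ|},
\]
where $\theta$ is uniform in $\Theta$.
\end{lemma}
\begin{proof}[Proof idea]
Using Ramsey's theorem and the minimax theorem, we choose the blocks so that the averages of $\cG$ look the same wherever in the sequence they are taken. Suppose that one hypothesis reacts to moving a point of $A$ across each of $r$ disjoint intervals. By homogeneity these $r$ reactions can be shifted independently, which produces a shattered set. So $r=O(K\log(2k))$, and in most copies the hypothesis reacts in fewer than $k/2$ places.

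In such a copy, some partition $J$ isolates all these places. The hypothesis cannot distinguish $E^0(J)$ from $E^1(J)$, so it can be correct only by knowing $\theta_{i,z}$. A second use of homogeneity turns this into a shattered set of size $\Omega(sk)$.
\end{proof}
The full proof is in Appendix~\ref{app:main}.

\subsection{Hiding the class from the learner}
Examples from $D_{B,\theta}$ reveal $\theta$. To prevent this we start from $D_B$, which does not depend on $\theta$, and delete some examples. By \eqref{eq:probe}, the domain becomes realizable by $\cH_\theta$ if we pick one $u$ in each copy and delete the examples with $u\in P^y(J)$ and $y\ne\theta_{i,z}$. The next lemma lets us randomize the deletions so that $m$ examples carry no information at all about $\theta$.

\begin{lemma}[Locally indistinguishable sets]\label{lem:hide}
Let $\ell\ge1$ and $q\ge2$ be integers, and let $M=q\ell^2$. There are distributions $\mu_0,\mu_1$ of a set $U\subseteq[M]$ such that $\mu_0(U=\emptyset)\ge1-7/q$ and $\mu_1(U=\emptyset)=0$, and such that $U\cap R$ has the same law under both whenever $|R|\le\ell$.
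\end{lemma}
We take $\ell=km$, so that $M$ is quadratic in $m$. Lemma~\ref{lem:main} then gives an error of order $M^{-(k-1)}$, for any number of domains. The details are in Appendix~\ref{app:lower}.

\section{Future work}
The exponents in Theorems~\ref{thm:upper} and~\ref{thm:lower} differ by a factor of order $\log^3(2K/d)$, and the bounds on $K^*(d)$ differ by a factor of order $d^4$. We do not know whether the factor $2^\alpha$ in the lower bound is needed. It matters only when $K/d$ is large and $m$ is small.

We have let the number of domains tend to infinity. It remains to find the full $K$-bounded surface, and to determine the smallest budget that suffices for an infinite family.

\appendix
\section{Appendix}
\subsection{Standard facts}
Besides the finite Ramsey theorem and the minimax theorem, we use the following.
\begin{itemize}
\item[(F1)] A class $\cG$ of VC dimension at most $K$ has at most $(eN/K)^K$ patterns on $N\ge K$ points. By symmetrization, for independent points $x_1,\dots,x_N$, not necessarily identically distributed,
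\[
\dE\sup_{g\in\cG}\Big|\frac1N\sum_j\big(g(x_j)-\dE g(x_j)\big)\Big|\le C\sqrt{K\log(2N)/N}.
\]
\item[(F2)] Consider a distribution and a set system of VC dimension at most $d$. For $\eta\le1/2$, some set of at most $C(d/\eta)\log(1/\eta)$ points meets every set of mass greater than $\eta$. For every $T\ge Cd$, some multiset of $T$ points approximates the mass of every set to within $1/8$ \cite{VC,BEHW}.
\item[(F3)] If $\VC(\cH)\le d$, then the sets $\{h\in\cH:h(x)=1\}$, for $x\in\cX$, have VC dimension less than $2^{d+1}$ \cite{Ass}. By the counting bound in (F1), the class $\Maj_T(\cH)$ of majority votes of $T$ members of $\cH$ has VC dimension at most $CdT\log(2T)$.
\item[(F4)] For all integers $N,b$ and all $\beta>0$ there is $W$ such that every subset of $[W]^N$ of density at least $\beta$ contains a product of $N$ sets of size $b$ \cite{Erd}.
\end{itemize}

\subsection{Upper bounds}\label{app:upper}
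\begin{lemma}\label{lem:reduction}
Suppose that for every nonempty $\GG\subseteq\HH$ there is a class $\cG_\GG$ of VC dimension at most $K$ with $L_S(\cG_\GG)\le\beta$ for all $S$ that are $m$-ambiguous for $\GG$. Then $\eps^K_{\exp}(m)\le\beta$.
\end{lemma}
\begin{proof}
Let $\GG$ consist of the classes that realize each of the $n$ training samples, and output $\cG_\GG$. A class with $L_Q(\cH)=0$ almost surely realizes a finite sample from a random domain, so it almost surely belongs to $\GG$.

Let $q(\cH)$ be the probability that $\cH$ fails to realize $m$ examples from a random domain. Then
\[
\dE\sum_{\cH\in\GG}q(\cH)=\sum_{\cH\in\HH}q(\cH)(1-q(\cH))^n\le|\HH|/n.
\]
So a sample of size $N\ge m$ from a fresh domain fails to be $m$-ambiguous for $\GG$ with probability at most $\binom Nm|\HH|/n$. Applying (F1) to the error sets of $\cG_\GG$ gives
\[
\eps^K(n,m)\le\beta+\binom Nm\frac{|\HH|}n+C\sqrt{\frac{K\log(2N)}N}.
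\]
Let $n\to\infty$ and then $N\to\infty$.
\end{proof}

\begin{lemma}\label{lem:minimax}
Let $\VC(\cH)\le d$, $\eta\le1/2$ and $m\ge C(d/\eta)\log(1/\eta)$. Suppose that $\cH$ realizes every subsample of $S$ of size at most $m$. Then there is a finitely supported distribution $\mu$ on $\cH$ with $\Pr_{h\sim\mu}(h(x)\ne y)\le\eta$ for every $(x,y)\in S$.
\end{lemma}
\begin{proof}
Fix a distribution on $S$. By (F2), some set of at most $m$ examples meets every error set of mass greater than $\eta$. A hypothesis that is correct on these examples has error at most $\eta$. Now apply the minimax theorem to $S$ and the finitely many patterns of $\cH$ on $S$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
For $m\ge Cd$, Lemma~\ref{lem:minimax} applies with some $\eta=O(d\log(m/d)/m)$ that is at most $1/4$. Given $\GG$, choose any $\cH\in\GG$ and put $\cG_\GG=\Maj_T(\cH)$, with $T$ odd. Let $S$ be $m$-ambiguous for $\GG$, and take $\mu$ from the lemma.

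The majority of $T$ independent draws from $\mu$ errs on a given example with probability at most $2^T\eta^{(T+1)/2}$. Hence $L_S(\cG_\GG)\le(4\eta)^{(T+1)/2}$. The choice $T=1$ is always within the budget, and by (F3) so is some odd $T=\Omega(\rho/\log(2\rho))$. Lemma~\ref{lem:reduction} gives the first claim.

By (F2) and (F3), there is an odd $T=O(2^d)$, depending only on $d$, for which some $h_1,\dots,h_T\in\cH$ approximate $\Pr_{h\sim\mu}(h(x)=1)$ to within $1/8$ for every $x$. At most $3T/8$ of them err on any example of $S$, so their majority is correct on $S$. For this $T$ we have $\VC(\Maj_T(\cH))=O(d^22^d)$, and Lemma~\ref{lem:reduction} applies with $\beta=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lit}]
Given $\GG$, choose $\cH\in\GG$. Let $\cG_\GG$ consist of all functions whose restriction to any set of at most $d+1$ points is a pattern of $\cH$. Clearly $\VC(\cG_\GG)\le d$. Let $S$ be $m$-ambiguous for $\GG$, and apply Lemma~\ref{lem:minimax} with $\eta=(d+2)^{-\lambda}/3$.

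Suppose that at some $x\in\cX$ both labels have probability at least $1/(d+2)$ under the current distribution. One of the two corresponding parts of its support has smaller Littlestone dimension than the whole support. Condition on that part and repeat. After at most $\lambda$ steps we obtain $\mu'$ under which every $x$ has a label $f(x)$ of probability greater than $1-1/(d+2)$.

By a union bound, $f\in\cG_\GG$. Each example of $S$ is misclassified under $\mu'$ with probability at most $\eta(d+2)^\lambda=1/3$, so $f$ is correct on $S$. Apply Lemma~\ref{lem:reduction} with $\beta=0$.
\end{proof}

\subsection{Characterization}\label{app:char}
\begin{proof}[Proof of Theorem~\ref{thm:char}]
If $K\ge\kappa_\HH(m)$, apply Lemma~\ref{lem:reduction}. Otherwise, fix $\GG$ such that no class of VC dimension at most $K$ realizes all its $m$-ambiguous samples.

Finitely many of these samples already have this property. To see this, consider the compact space of all choices $(f_S)_S$ of a function $f_S\in\{0,1\}^\cX$ consistent with each ambiguous $S$. For a finite collection $\Sigma$, the condition $\VC(\{f_S:S\in\Sigma\})\le K$ defines a closed set. If all these sets were nonempty, they would have the finite intersection property, and a common point would contradict the choice of $\GG$. Let $S_1,\dots,S_N$ be such a finite collection of nonempty samples, and let $D_j$ be uniform on $S_j$.

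Let $\Gamma_j$ be the set of distributions on $S_j$ whose probabilities are multiples of $1/m$. For $D'\in\Gamma_j$, the function $D\mapsto\prod_e\binom{mD(e)}{mD'(e)}$, with $e$ ranging over the distinct examples of $S_j$, is a polynomial of degree $m$. It equals $1$ at $D'$ and $0$ on the rest of $\Gamma_j$. By a dimension count, these functions form a basis for the polynomials of degree at most $m$ on the simplex. Hence there are reals $\lambda_{j,D}$, summing to one, with
\[
D_j^m=\sum_{D\in\Gamma_j}\lambda_{j,D}D^m.
\]

Let $Q_0$ be uniform on $\bigcup_j\Gamma_j$, and write $\delta_D$ for the point mass at $D$. Choose $\tau>0$ so small that the bracket below is a nonnegative measure for every $j$, and put
\[
Q_j=\tau\delta_{D_j}+\Big[Q_0-\tau\sum_{D\in\Gamma_j}\lambda_{j,D}\delta_D\Big].
\]
Each domain in $\bigcup_j\Gamma_j$ is supported on at most $m$ examples of an ambiguous sample, so every class in $\GG$ has zero error on it. Thus a class in $\GG$ that realizes $S_j$ has zero error on $Q_j$.

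The training set has the same law under every $Q_j$. Every class $\cG$ with $\VC(\cG)\le K$ fails to realize some $S_j$, so $\sum_jL_{Q_j}(\cG)\ge\tau/\max_j|S_j|$. Therefore $\eps^K(n,m)\ge\tau/(N\max_j|S_j|)$ for all $n$.
\end{proof}

\subsection{Homogeneous blocks}\label{app:blocks}
We first prove a Ramsey theorem for averages, in which the blocks are chosen without knowing the coloring. Given a block sequence $(C_p)_{p\in[P]}$, a function $\xi:\binom\NN q\to[0,1]$ and $I\in\binom{[P]}q$, let $\bar\xi(I)$ be the average of $\xi$ over all sets that consist of one point from each $C_p$, $p\in I$.

\begin{lemma}\label{lem:ramsey}
For all $P\ge q\ge1$ and $\delta>0$, there is a finitely supported distribution of block sequences $(C_p)_{p\in[P]}$, with blocks of equal size, such that every $\xi:\binom\NN q\to[0,1]$ satisfies
\[
\dE\max_{I,I'}|\bar\xi(I)-\bar\xi(I')|\le\delta.
\]
\end{lemma}
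\begin{proof}
Call $I,I'$ adjacent if $I'$ is obtained by replacing some $p\in I$ with $p+1\notin I$. This defines a connected graph with at most $P2^P$ edges. So the maximum is at most the sum $\Delta$ of $|\bar\xi(I)-\bar\xi(I')|$ over the edges. Choose an integer $u\ge2$ with $P2^P\sqrt{3/u}\le\delta$. Choose $N$ so that every coloring of $\binom{[N]}{q+1}$ with $(u+1)^q$ colors has a monochromatic set of size $Pu$.

We use blocks of size $u$ inside $[N]$. Since $\Delta$ is convex in $\xi$, it suffices to treat $\{0,1\}$-valued $\xi$. By the minimax theorem, it then suffices to find, for each distribution of such functions $\xi$, one block sequence with $\dE_\xi\Delta\le\delta$.

Color the set $A=\{a_1<\dots<a_{q+1}\}$ by the vector
\[
\Big(\big\lfloor u\cdot\dE_\xi\big(\xi(A\setminus\{a_j\})-\xi(A\setminus\{a_{j+1}\})\big)^2\big\rfloor\Big)_{j\in[q]}.
\]
Split a monochromatic set of size $Pu$ into $P$ consecutive blocks of size $u$.

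Consider an edge that replaces $p$ with $p+1$. Fix one point in each of the other $q-1$ blocks of $I$. For $a\in C_p\cup C_{p+1}$, let $Y_a$ be the value of $\xi$ on these points together with $a$. Any two distinct $a,a'\in C_p\cup C_{p+1}$ occupy the same two consecutive ranks when added to the fixed points. So there is $\beta\in[0,1]$ with $\dE(Y_a-Y_{a'})^2\in[\beta,\beta+1/u]$ for all $a\ne a'$.

Put $\lambda_a=1/u$ on $C_p$ and $\lambda_a=-1/u$ on $C_{p+1}$. As $\sum_a\lambda_a=0$,
\[
\dE\Big(\sum_a\lambda_aY_a\Big)^2
=-\frac12\sum_{a\ne a'}\lambda_a\lambda_{a'}\dE(Y_a-Y_{a'})^2
\le\frac\beta2\sum_a\lambda_a^2+\frac1{2u}\Big(\sum_a|\lambda_a|\Big)^2\le\frac3u.
\]
Averaging over the fixed points gives $\dE_\xi|\bar\xi(I)-\bar\xi(I')|\le\sqrt{3/u}$. Summing over the edges completes the proof.
\end{proof}

We now apply this to a class on the space $\cX$ of Section~\ref{sec:analysis}. For a distribution $\nu$ on $\cX$, write $\nu(g)=\dE_{x\sim\nu}g(x)$. Given a block sequence $(B_v)_{v\in V}$ and $R\in\binom V{2k}$, let $\nu_{i,z,R}$ be the law of $(i,z,A)$, where $A$ consists of one independent uniform point from each $B_v$, $v\in R$.

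For $I\in\binom Vb$, the \emph{profile} $g[I]$ is the vector of all values $\nu_{i,z,R}(g)$ with $R\subseteq I$. We identify $I$ with $[b]$ in increasing order, so all profiles lie in one cube, whose dimension depends only on $s,k,b$. Distances in this cube are taken in the maximum norm.

\begin{definition}[Homogeneous block sequence]
A block sequence is \underline{$(b,\delta)$-homogeneous for $\cG$} if for all $I,I'\in\binom Vb$ and $g\in\cG$ there is $g'\in\cG$ with $\|g'[I']-g[I]\|\le\delta$.
\end{definition}

\begin{lemma}\label{lem:homog}
Let $|V|\ge b\ge2k$ and $\delta>0$. There is a finitely supported distribution of block sequences indexed by $V$ such that, for every $\cG$ with $\VC(\cG)\le K$, the sequence is $(b,\delta)$-homogeneous for $\cG$ with probability at least $1/2$.
\end{lemma}
\begin{proof}
Take blocks $C_{v,l}$, indexed lexicographically by $V\times[L]$, from Lemma~\ref{lem:ramsey} with $q=bL$ and accuracy $\delta'$. The parameters $L$ and $\delta'$ are chosen below, independently of $\cG$. Put $B_v=\bigcup_lC_{v,l}$.

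A set $A\in\binom\NN{bL}$ splits into $b$ consecutive blocks of size $L$. Let $g[A]$ be the profile of $g$ on these blocks. Fix $I\in\binom Vb$, and form $A$ by taking an independent uniform point $a_{v,l}\in C_{v,l}$ for each $(v,l)\in I\times[L]$. We claim that, for $L$ large in terms of $s,k,b,K,\delta$,
\begin{equation}\label{eq:sample}
\dE_A\sup_{g\in\cG}\|g[A]-g[I]\|\le\delta/8.
\end{equation}
Consider the coordinate $(i,z,\{v_1,\dots,v_{2k}\})$. In $g[A]$ it is the average of $g$ over the instances $(i,z,\{a_{v_1,l_1},\dots,a_{v_{2k},l_{2k}}\})$, for $(l_1,\dots,l_{2k})\in(\mathbb Z/L\mathbb Z)^{2k}$. The blocks $C_{v,l}$ have equal size, so its expectation is the same coordinate of $g[I]$. Partition the index set into cosets of the subgroup generated by $(1,\dots,1)$. The $L$ instances in a coset use disjoint sets of points, so they are independent. Apply (F1) to each coset, average over the cosets, and sum over the coordinates. This proves \eqref{eq:sample}.

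Fix a finite $\delta/8$-net of the cube. For $F$ in the net, put
\[
\xi_F(A)=\inf_{g\in\cG}\|g[A]-F\|,\qquad d_F(I)=\inf_{g\in\cG}\|g[I]-F\|.
\]
By \eqref{eq:sample}, $|\bar\xi_F(I\times[L])-d_F(I)|\le\delta/8$. For small enough $\delta'$, Markov's inequality and a union bound over the net show that, with probability at least $1/2$, every $\bar\xi_F$ varies by at most $\delta/8$. On this event, $|d_F(I)-d_F(I')|\le3\delta/8$ for all $F,I,I'$.

Given $g$ and $I$, choose $F$ within $\delta/8$ of $g[I]$. Then $d_F(I')\le\delta/2$, so some $g'\in\cG$ has $\|g'[I']-g[I]\|\le\delta$.
\end{proof}

\subsection{No small class fits the hard domains}\label{app:main}
We need the fact that a VC class cannot shatter many distributions, even approximately. The next lemma defines the constant $C_0$ of Lemma~\ref{lem:main}.

\begin{lemma}\label{lem:fat}
Let $\VC(\cG)\le K$ and $0<\gamma\le1/8$. Let $\nu_1,\dots,\nu_r$ be distributions on $\cX$, let $c_1,\dots,c_r$ be reals, and let $g_\sigma\in\cG$ for $\sigma\in\{0,1\}^r$. Suppose that at least $3/4$ of the pairs $(\sigma,j)$ satisfy
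\[
(2\sigma_j-1)\big(\nu_j(g_\sigma)-c_j\big)\ge\gamma.
\]
Then $r\le C_0K\log(1/\gamma)$, for an absolute constant $C_0\ge1$.
\end{lemma}
\begin{proof}
We may assume $r\ge K$. Draw $L=\lceil4/\gamma^2\rceil$ points from each $\nu_j$. Let $v_j(g)=1$ if the empirical mean of $g$ on these points exceeds $c_j$, and $v_j(g)=0$ otherwise. By Chebyshev's inequality, each empirical mean deviates from its expectation by $\gamma$ or more with probability at most $1/16$. So for some choice of the points, $v_j(g_\sigma)=\sigma_j$ for at least $11/16$ of the pairs.

By (F1), the vector $v(g)$ takes at most $N=(erL/K)^K$ values. For a fixed vector and a uniform $\sigma$, the number of agreements is binomial with parameters $r$ and $1/2$. The expected maximum of $N$ such variables is at most $r/2+\sqrt{(r/2)\ln N}$. Hence $3r/16\le\sqrt{(r/2)\ln N}$, which gives $r/K\le15\ln(eL\cdot r/K)$. It follows that $r/K=O(\log L)$.
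\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:main}]
Put $b=2sk^2$ and $\delta=1/(256k^3)$. Take $W$ from (F4), for dimension $2sM$, side $b$ and density
\[
\beta=\tfrac12(1+1/\delta)^{-sk\binom{2M}{2k}}.
\]
Take the distribution of $B$ from Lemma~\ref{lem:homog}. Fix $\cG$, and fix a sequence $B$ that is $(b,\delta)$-homogeneous for $\cG$. It suffices to prove $\dE_\theta L_{D_{B,\theta}}(\cG)\ge1/(128|\cJ|)$. Suppose instead that there are $g_\theta\in\cG$ with
\begin{equation}\label{eq:small}
\dE_\theta L_{D_{B,\theta}}(g_\theta)<\frac1{128|\cJ|}.
\end{equation}

\medskip\noindent\underline{Step 1: a table for each $\theta$.}
Fix $\theta$. For $w\in[W]^{[s]\times[2M]}$, define a table $F_w$ on $[s]\times[k]\times\binom{[2M]}{2k}$ by
\[
F_w(i,z,E)=\nu_{i,z,R}(g_\theta),\qquad\text{where }R=\{(i,e,w_{i,e}):e\in E\}.
\]
For any table $F$, put
\[
\mathrm{err}_\theta(F)=\dE_{i,z}\sum_{J\in\cJ}\big|F(i,z,E^{\theta_{i,z}}(J))-\theta_{i,z}\big|.
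\]
By the definition of $D_{B,\theta}$, the average of $\mathrm{err}_\theta(F_w)$ over $w$ is $|\cJ|L_{D_{B,\theta}}(g_\theta)$. At least half of the $w$ have error at most twice this average. Classify those $w$ by the integer table $\lfloor F_w/\delta\rfloor$. Some class has density at least $\beta$ among all $w$, so it contains a product $\prod_{i,e}W_{i,e}$ with $|W_{i,e}|=b$.

Let $F^\theta=F_w$ for one $w$ in this product. All the tables of the product are within $\delta$ of $F^\theta$ in every entry. By \eqref{eq:small},
\begin{equation}\label{eq:err}
\dE_\theta\mathrm{err}_\theta(F^\theta)<1/64.
\end{equation}
Identify $[b]$ with the first $b$ elements of $V$, and order $[s]\times[2M]$ lexicographically. The table has the following property.
\begin{quote}
$(\star)$ For every non-decreasing $\pi:[b]\to[s]\times[2M]$ there is $g\in\cG$ such that
\[
|\nu_{i,z,R}(g)-F^\theta(i,z,E)|\le2\delta
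\]
for all $i,z,E$ and all $R\subseteq[b]$ that $\pi$ maps bijectively onto $\{i\}\times E$.
\end{quote}
Indeed, lift $\pi$ to a strictly increasing map into $V$, by giving the points of $\pi^{-1}(i,e)$ increasing third coordinates from $W_{i,e}$. Let $I$ be its image. The lift of $R$ uses one element of each $W_{i,e}$ with $e\in E$. So the corresponding entry of $g_\theta[I]$ equals $F_w(i,z,E)$ for some $w$ in the product. Homogeneity gives $g\in\cG$ whose profile on $[b]$ is within $\delta$ of $g_\theta[I]$, proving $(\star)$.

We may also apply $(\star)$ to a map on an initial segment of $[b]$, by repeating its last value.

\medskip\noindent\underline{Step 2: most copies are simple.}
Keep $\theta$ fixed. A \emph{move} in copy $i$ is a tuple $(z,E,e,e')$ with $z\in[k]$, $E\in\binom{[2M]}{2k-1}$ and $e<e'$ in $[2M]$, such that $E\cap[e,e']=\emptyset$. Its \emph{span} is $[e,e']$, and its \emph{effect} is
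\[
|F^\theta(i,z,E\cup\{e\})-F^\theta(i,z,E\cup\{e'\})|.
\]
A move is \emph{large} if its effect exceeds $1/(16k)$. A copy is \emph{complex} if it has $\lceil k/2\rceil$ large moves with pairwise disjoint spans, and \emph{simple} otherwise. We claim that at most $s/8$ copies are complex.

In each complex copy, choose $\lceil k/2\rceil$ such moves, and call the elements of their sets $E$ the \emph{anchors} of the copy. There are fewer than $2k^2$ anchors. Cutting a span at the anchors in its interior splits the move into at most $2k^2$ moves with the same $z$ and $E$. One of them has effect at least $1/(32k^3)$, and we keep it in place of the original move.

List the resulting moves of all complex copies as $(z_j,E_j,e_j,e_j')$, in copy $i_j$, for $j\in[r]$. Within a copy, their spans are disjoint and have no anchors in their interiors.

Consider the lexicographically ordered set consisting of the pairs $(i,a)$, where $a$ is an anchor of copy $i$, and the $r$ points $*_j=(i_j,e_j+\frac12)$. It has at most $2kr\le b$ elements. Identify it with an initial segment of $[b]$, and put $R_j=(\{i_j\}\times E_j)\cup\{*_j\}$.

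For $\sigma\in\{0,1\}^r$, define $\pi_\sigma$ as follows. It sends each anchor $(i,a)$ to $(i,a)$. It sends $*_j$ to $(i_j,e)$, where $e\in\{e_j,e_j'\}$ gives the larger value of $F^\theta(i_j,z_j,E_j\cup\{e\})$ if $\sigma_j=1$, and the smaller value otherwise. The stated properties of the spans make $\pi_\sigma$ non-decreasing. It is injective on $R_j$, because $e_j,e_j'\notin E_j$.

Let $c_j$ be the midpoint of the two values. By $(\star)$, there is $g_\sigma\in\cG$ such that, for every $j$,
\[
(2\sigma_j-1)\big(\nu_{i_j,z_j,R_j}(g_\sigma)-c_j\big)\ge\frac1{64k^3}-2\delta=\frac1{128k^3}.
\]
Lemma~\ref{lem:fat} and \eqref{eq:cond} give $r\le sk/16$. Each complex copy contributes at least $k/2$ moves, so the claim follows.

\medskip\noindent\underline{Step 3: in a simple copy, some partition hides the label.}
Let $i$ be simple for $\theta$. We claim that there is $J^{\theta,i}\in\cJ$ such that
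\begin{equation}\label{eq:blind}
|F^\theta(i,z,E^0(J^{\theta,i}))-F^\theta(i,z,E^1(J^{\theta,i}))|\le1/8\qquad\text{for all }z\in[k].
\end{equation}
For a finite family of intervals, the least number of points meeting all of them equals the largest number of pairwise disjoint members. So at most $\lceil k/2\rceil-1$ points $e\in[2M]$ meet the spans of all large moves in copy $i$. Choose $J=J^{\theta,i}$ so that $\{\lceil e/2\rceil\}$ is a part of $J$ for each of these points. This needs at most $2(\lceil k/2\rceil-1)\le k-1$ cuts, and the remaining cuts can be placed arbitrarily.

We pass from $E^0(J)$ to $E^1(J)$ one part at a time. A singleton part requires no change. A part with endpoints $p<p'$ requires exchanging $\{2p-1,2p\}$ with $\{2p'-1,2p'\}$. This takes two moves, from $2p$ to $2p'$ and then from $2p-1$ to $2p'-1$, or the same moves in reverse. Their spans contain no other element of the current set and none of the chosen points. Thus neither move is large. There are at most $2k$ moves in total, which proves \eqref{eq:blind}.

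For a complex copy, let $J^{\theta,i}\in\cJ$ be arbitrary.

\medskip\noindent\underline{Step 4: the class encodes $\theta$.}
Let $\pi_\theta$ list the $2sk\le b$ elements of $\bigcup_i\{i\}\times E^0(J^{\theta,i})$ in increasing order. Put $R_i'=\{2k(i-1)+1,\dots,2ki\}$. These sets do not depend on $\theta$. By $(\star)$, there is $g_\theta'\in\cG$ with
\[
|\nu_{i,z,R_i'}(g_\theta')-F^\theta(i,z,E^0(J^{\theta,i}))|\le2\delta\qquad\text{for all }i,z.
\]

Choose $(\theta,i,z)$ uniformly. By Step 2, the copy $i$ is simple for $\theta$ with probability at least $7/8$. By \eqref{eq:err} and Markov's inequality, with probability at least $7/8$,
\[
|F^\theta(i,z,E^{\theta_{i,z}}(J^{\theta,i}))-\theta_{i,z}|\le1/8.
\]
When both events hold, \eqref{eq:blind} gives $|\nu_{i,z,R_i'}(g_\theta')-\theta_{i,z}|\le2\delta+1/4\le3/8$.

Apply Lemma~\ref{lem:fat} to the $sk$ distributions $\nu_{i,z,R_i'}$, with all thresholds equal to $1/2$ and $\gamma=1/8$. It gives $sk\le3C_0K$, which contradicts \eqref{eq:cond}.
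\end{proof}

\subsection{The lower bound}\label{app:lower}
\begin{proof}[Proof of Lemma~\ref{lem:hide}]
Let $\Lambda=\{0,1\}\cup\{qj^2:j\in[\ell]\}$, and put $\lambda_a=\prod_{a'\in\Lambda\setminus\{a\}}(a-a')^{-1}$ for $a\in\Lambda$. By Lagrange interpolation, $\sum_a\lambda_af(a)=0$ for every polynomial $f$ of degree at most $\ell$. In particular, the positive and the negative weights have the same total absolute value. The weights $\lambda_0$ and $\lambda_1$ have opposite signs.

To sample from $\mu_0$, choose $a$ with probability proportional to $|\lambda_a|$ among the nodes whose weight has the sign of $\lambda_0$. Then choose a uniform $U\in\binom{[M]}a$. Define $\mu_1$ in the same way from the other nodes. Clearly $\mu_1(U=\emptyset)=0$. Also,
\[
\frac{|\lambda_{qj^2}|}{|\lambda_0|}
=\frac1{qj^2-1}\prod_{i\in[\ell]\setminus\{j\}}\frac{i^2}{|i^2-j^2|}
=\frac1{qj^2-1}\cdot\frac{2(\ell!)^2}{(\ell-j)!\,(\ell+j)!}\le\frac4{qj^2}.
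\]
These ratios sum to at most $7/q$, so $\mu_0(U=\emptyset)\ge1-7/q$.

Given $|U|=a$, the probability that $U$ misses a set $R$ is $\binom{M-a}{|R|}/\binom M{|R|}$. This is a polynomial in $a$ of degree $|R|$. So for $|R|\le\ell$, the event $U\cap R=\emptyset$ has the same probability under $\mu_0$ and $\mu_1$. By inclusion--exclusion, the two laws of $U\cap R$ coincide.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\underline{Parameters.} Set $c=1/(512C_0)$, and let $v\ge2$ be the least integer with $2^v/v^3\ge512C_0\rho$. The assumption on $K$ gives $v\le d$. Put
\[
k=\lfloor2^{v-1}/v\rfloor,\qquad s=\lfloor d/v\rfloor,\qquad\HH=\HH_{s,k}.
\]
This family does not depend on $n$ or $m$. Since $2k(v+1)+1\le\frac32\cdot2^v+1<2^{v+1}$, we have $\VC(\HH)\le d$ by \eqref{eq:vc}. Next, $k\ge2^{v-2}/v$, $s\ge d/(2v)$ and $\log(128k^3)\le4v$. Therefore
\[
sk\ge\frac{d\,2^v}{8v^2}\ge64C_0Kv\ge16C_0K\log(128k^3),
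\]
which is \eqref{eq:cond}. The minimality of $v$ gives $2^{v-1}<512C_0\rho v^3$. Hence $v=O(\log(2\rho))$ and $k=O(\rho\log^2(2\rho))$.

Given $m$, put $\ell=km$, $q=14s2^k$ and $M=q\ell^2$. Take $\mu_0,\mu_1$ from Lemma~\ref{lem:hide}, and take the distribution of $B$ from Lemma~\ref{lem:main}.

\medskip\noindent\underline{The meta-distributions.}
For $\theta\in\Theta$, write $\theta_i=(\theta_{i,z})_{z\in[k]}$. To draw a domain from $Q_\theta$, first draw $B$. Then draw independent sets $U_{i,\phi}\subseteq[M]$ for $i\in[s]$ and $\phi\in\{0,1\}^k$, using $\mu_1$ if $\phi=\theta_i$ and $\mu_0$ otherwise.

The resulting domain generates an example as $D_B$ does, from a tuple $(i,z,y,J)$, and then replaces it by $(\bot,0)$ if
\[
U_{i,\phi}\cap P^y(J)\ne\emptyset\quad\text{for some $\phi$ with }\phi_z\ne y.
\]

\noindent\underline{Realizability.}
Each $U_{i,\theta_i}$ is nonempty. Choose $u_i\in U_{i,\theta_i}$ and set $t_i=\max B_{i,2u_i-1,W}$. An example that is not replaced has $y=\theta_{i,z}$ or $u_i\notin P^y(J)$. In either case $h_{\theta,t}$ labels it correctly, by \eqref{eq:probe}. It is also correct on $(\bot,0)$. Thus $L_{Q_\theta}(\cH_\theta)=0$.

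\medskip\noindent\underline{Indistinguishability.}
Consider $m$ examples from one domain. Condition on $B$ and on the examples before replacement, together with their tuples $(i,z,y,J)$. The law of these objects does not depend on $\theta$. Let $R$ be the union of the $m$ sets $P^y(J)$, so that $|R|\le km=\ell$.

The replacements are determined by the independent sets $U_{i,\phi}\cap R$, whose laws do not depend on $\theta$. Hence $Q_\theta^{(n,m)}$ is the same for all $\theta$, for every $n$. So is the law of the output $\cG$ of any algorithm.

\medskip\noindent\underline{The error.}
With probability at least $1-s2^k\cdot7/q=1/2$, independently of $B$, all the sets $U_{i,\phi}$ with $\phi\ne\theta_i$ are empty. In that case no example with $y=\theta_{i,z}$ is replaced, and the domain $D$ satisfies $L_D(g)\ge\frac12L_{D_{B,\theta}}(g)$ for every $g$. By Lemma~\ref{lem:main}, every $\cG$ with $\VC(\cG)\le K$ therefore satisfies
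\[
\dE_\theta L_{Q_\theta}(\cG)\ge\frac14\dE_B\dE_\theta L_{D_{B,\theta}}(\cG)\ge2^{-10}M^{-(k-1)}.
\]
Averaging over the output of the algorithm and choosing the worst $\theta$, we obtain $\eps^K(n,m)\ge2^{-10}M^{-(k-1)}$.

Finally, $M=14s2^kk^2m^2\le2^{2k+5}dm^2$, so $2^{10}M^{k-1}\le(2^\alpha dm)^\alpha$ whenever $\alpha\ge4k$. As $k=O(\rho\log^2(2\rho))$, this proves the theorem.
\end{proof}

\end{document}
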